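# Bayes-Optimal Equilibria in Nearest Neighbor Data Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ sellers are paid the Shapley values of their data points for a $K$-nearest neighbor ($K$NN) classifier. These values can be negative. *If sellers are free to leave and to return, how good is the classifier trained on those who stay?* We study this question for the two payment schemes of Jia et al.: the data-only game, and the composite game, in which the analyst who trains the model is also a player. Each seller takes part with probability at least $\epsilon$.

In the composite game, *every* equilibrium is asymptotically Bayes optimal, for every distribution whose features have a density, if and only if $\epsilon\to0$ and $N\epsilon\to\infty$. This holds for each fixed $K$ and needs no smoothness. In particular, self-interest makes the 1NN rule consistent, although 1NN on the full data set is not.

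The data-only game behaves differently. For finitely supported features, it has the same guarantee if and only if $\epsilon\to0$ and $\epsilon=N^{-o(1)}$. When $\epsilon$ is polynomially small, it has strict equilibria in which wrong labels drive out correct ones.

## 1. Introduction

A rule for paying data contributors also determines which data are contributed. Jia et al. [1] showed that the Shapley value (SV) of every training point of a $K$NN classifier can be computed exactly by sorting. They treated a *data-only game*, whose players are the sellers, and a *composite game*, which adds the analyst. In both, the training set is given.

However, a seller with a negative SV would rather withdraw. Her departure changes the other values, so further sellers may leave and earlier ones may return. We ask: *what does the buyer obtain once nobody wants to move?*

The answer is not evident. Sellers ignore the buyer's accuracy, and the $K$NN utility is neither monotone nor submodular. The sellers who stay are also not an i.i.d. sample, so classical nearest neighbor theory does not apply to them.

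We use Selten's trembling-hand perturbation [2]: a seller who wants to stay out is still included with a small probability $\epsilon$, which we call the *floor*. Figure 1 summarizes the results.

| Feature distributions | Composite game | Data-only game |
|---|---|---|
| All with a density | iff $\epsilon\to0$ and $N\epsilon\to\infty$ | fails if $\epsilon\le N^{-c}$, $c>0$ |
| All with finite support | iff $\epsilon\to0$ and $N\epsilon\to\infty$ | iff $\epsilon\to0$ and $\epsilon=N^{-o(1)}$ |

*Figure 1. When all exact and approximate equilibria are asymptotically Bayes optimal.*

**Contribution 1: Optimality of the Composite Game.** With fixed $K$ and full participation, the limiting error can be nearly twice the Bayes error [3]. Voluntary participation removes this gap in every equilibrium, pure or mixed (Theorem 1). The proof rests on a geometric inequality that holds for arbitrary measures on $\mathbb R^d$ (Lemma 5).

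**Contribution 2: Failure of the Data-Only Game.** The usual $K$NN SV needs a much higher floor (Theorem 2). For $\epsilon\le1/N$, it has strict equilibria with error close to $1/2$ on problems with Bayes error close to $0$ (Theorem 3). Approximate equilibria fail even for a density on the line (Theorem 4).

**Contribution 3: Extensions.** The guarantee for densities extends to finite test sets, small participation costs and other semivalues. A state with the guarantee is reached after at most $N\log N$ selfish moves.

Section 2 defines the market. Sections 3 and 4 treat the two games, and Section 5 gives the extensions. Sections 6 and 7 discuss limitations and related work.

## 2. Preliminaries

### 2.1 Payments Based on the SV

Seller $i\in I=\{1,\dots,N\}$ owns a pair $(x_i,y_i)$. The pairs are i.i.d. from a distribution on $\mathbb R^d\times\mathcal Y$, with $\mathcal Y$ finite. Let $\mu$ be the feature distribution, let $\eta_y(t)$ be the probability of label $y$ at $t$, and let $\eta_*=\max_y\eta_y$.

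For $S\subseteq I$ and a test point $t$, let $\alpha_r$ be the $r$th nearest member of $S$ in Euclidean distance. Ties are broken by a uniformly random priority order, over which all quantities are averaged. Put $a_r=\eta_{y_{\alpha_r}}(t)$ for $r\le|S|$, and $a_r=0$ for $r>|S|$. For fixed $K$, the $K$NN utility of [1] and the Bayes accuracy are
$$\nu(S)=\int\frac1K\sum_{r=1}^Ka_r\,d\mu(t),\qquad \nu^*=\int\eta_*\,d\mu .$$

Suppose that $S$ is the set of participants. The data-only game has players $S$ and utility $\nu$. The composite game adds the analyst: a coalition earns the utility of its sellers if it contains the analyst, and zero otherwise. In either game, $s_i(S)$ denotes the SV of seller $i$.

The next lemma restates the recursions of [1] through the potential of Hart and Mas-Colell [4]. It is proved in Appendix A.

**Lemma 1.** *With $k=\min\{K,r\}$, let*
$$w_r=\frac1{\max\{K,r\}}\ \text{ (data-only)},\qquad w_r=\frac{k(k+1)}{2Kr(r+1)}\ \text{ (composite)}.$$
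*Let $\Delta_j=w_{j-1}-w_j$ and $\Phi(S)=\int\sum_rw_ra_r\,d\mu$. Then $s_i(S)=\Phi(S)-\Phi(S\setminus\{i\})=\int s_i(t,S)\,d\mu(t)$, where*
$$s_i(t,S)=\sum_{j>r}\Delta_j(a_r-a_j)\qquad\text{if } i=\alpha_r. \tag{1}$$
*In the composite game, $\Phi(S)$ is the SV of the analyst.*

In both games $\Delta_j\ge0$, with strict inequality for $j>K$, and $|s_i(t,S)|\le w_r$. In the composite game we also have
$$\sum_rw_r=\sum_j(j-1)\Delta_j=1,\qquad w_r\le\frac K{r(r+1)}. \tag{2}$$
If $M$ is a sum of independent Bernoulli variables and has mean $\lambda$, then $\mathbb E(1-p)^M\le e^{-p\lambda}$. Integrating against $dp$ and $p\,dp$ over $[0,1]$ gives
$$\mathbb E\frac1{M+1}\le\frac1\lambda,\qquad \mathbb E\frac1{(M+1)(M+2)}\le\min\{1,\lambda^{-2}\}. \tag{3}$$

### 2.2 The Participation Game

Given the data, seller $i$ chooses $q_i\in[\epsilon,1]$, where $\epsilon=\epsilon_N$. The set $S$ contains each $i$ independently with probability $q_i$. The symbols $\mathbb P$ and $\mathbb E$ refer to this randomness, with the data fixed.

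Seller $i$ earns $q_i\pi_i$ in expectation, where $\pi_i=\mathbb E\,s_i(S\cup\{i\})$ does not depend on $q_i$. A profile $q$ is a *$\delta$-equilibrium* if the gains available from unilateral deviations add up to at most $\delta$:
$$\sum_i\big[(1-q_i)\pi_i^++(q_i-\epsilon)\pi_i^-\big]\le\delta. \tag{4}$$
Nash equilibria are the case $\delta=0$. A profile in $\{\epsilon,1\}^N$ is *pure*. By Lemma 1, $\mathbb E\Phi(S)$ is an exact potential, so pure equilibria exist. This observation is due to Monderer and Shapley [5].

We call a game *consistent* for a distribution if, for every sequence $\delta_N\to0$, the supremum of $\nu^*-\mathbb E\nu(S)$ over all $\delta_N$-equilibria tends to zero in probability.

## 3. Equilibria of the Composite Game

### 3.1 Main Result

**Theorem 1.** *Fix $K,d\ge1$. The composite game is consistent for every distribution whose features have a Lebesgue density on $\mathbb R^d$ if and only if $\epsilon\to0$ and $N\epsilon\to\infty$.*

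Appendix D shows that both conditions are necessary, even for exact equilibria. In this section we assume them and fix $\delta_N\to0$. We write $o(1)$ for a quantity that tends to zero in probability, uniformly over $\delta_N$-equilibria.

The values $\eta_y(t)$ order the labels, ties included, in one of finitely many ways. By inner regularity, all but an arbitrarily small part of $\mu$ is therefore covered by finitely many compact sets $F$ with two properties:

- the order of the labels is constant on $F$;
- unequal values $\eta_y(t)$, $\eta_{y'}(t)$ differ by at least some $\gamma>0$ on $F$.

Fix such an $F$. The words *optimal*, *suboptimal* and *worse* refer to its order, and $y^*$ is an optimal label. For an event $\mathcal E$ depending on $t$, write $\langle\mathcal E\rangle=\int_F\mathbb P(\mathcal E)\,d\mu(t)$. Since $|S|\to\infty$ in probability, it suffices to prove that every suboptimal label $y$ satisfies
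$$\langle\text{one of }\alpha_1,\dots,\alpha_{r_0}\text{ has label }y\rangle=o(1)\quad\text{for every fixed } r_0. \tag{5}$$

Generate $S=\{i:\xi_i\le q_i\}$ from independent uniform variables $\xi_i\in[0,1]$. A participant is *forced* if $\xi_i\le\epsilon$, and *voluntary* otherwise. We need three lemmas. The first uses the freedom to leave.

**Lemma 2.** *Let $y$ be suboptimal, and assume (5) for all labels worse than $y$. For fixed $r$ and $j>\max\{r,K\}$,*
$$\langle\alpha_r\text{ is voluntary with label }y,\text{ and }\alpha_j\text{ has an optimal label}\rangle=o(1).$$

The second uses the freedom to enter.

**Lemma 3.** *Fix $R\ge K$ and let $0<h=h_N\to0$. Let $O$ be the set of $t\in F$ such that fewer than $R$ sellers lie within distance $10h$ of $t$, and some seller with label $y^*$ and $q_i\le1/2$ lies within distance $h$. For fixed $j>R$,*
$$\langle t\in O\text{ and }\alpha_j\text{ has a suboptimal label}\rangle=o(1).$$

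The third, proved in Appendix B, controls the forced participants.

**Lemma 4.** *Fix $r_0,k\ge1$ and $u>0$. There is a constant $C$ such that, for large $N$, every profile and almost every $t\in F$,*
$$\mathbb P(\text{one of }\alpha_1,\dots,\alpha_{r_0}\text{ is forced and has a suboptimal label})\le u+C\sum_{j=k}^{k+r_0}\mathbb P(\alpha_j\text{ has a suboptimal label}).$$

*Proof of sufficiency in Theorem 1.* We prove (5) by induction, starting from the worst label. We may assume $r_0\ge K$. Fix $\beta>0$, and choose $L$ such that a $\mathrm{Bin}(L,1/2)$ variable exceeds $r_0$ with probability at least $1-\beta$.

Let $h=(\lambda/N)^{1/d}$. Call $t\in F$ *typical* if at least $L$ sellers with label $y^*$ lie within $h$ of $t$, and fewer than $R$ sellers lie within $10h$. These counts are binomial. By the Lebesgue differentiation theorem, for $\mu$-almost every $t\in F$ their means tend to $\lambda v_df(t)\eta_*(t)$ and $10^d\lambda v_df(t)$. Here $f$ is the density and $v_d$ is the volume of the unit ball. Choose $\lambda$, and then $R>r_0$, so large that the atypical points have expected mass at most $\beta$ for large $N$. We split the typical points into two cases.

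**(1) $t\in O$.** By Lemma 4 with $k=R+1$ and Lemma 3, forced participants contribute at most $u+o(1)$ to (5) for every $u>0$. Their contribution is therefore $o(1)$.

Suppose instead that one of $\alpha_1,\dots,\alpha_{r_0}$ is voluntary with label $y$. The neighbor $\alpha_{R+1}$ exists with probability $1-o(1)$. If its label is optimal, Lemma 2 applies. Otherwise Lemma 3 applies. This contribution is also $o(1)$.

**(2) $t\notin O$.** At least $L$ sellers with label $y^*$ lie within $h$ of $t$, and all have $q_i>1/2$. With probability at least $1-\beta-R\epsilon$, more than $r_0$ of them participate and no seller within $h$ is forced. Then $\alpha_1,\dots,\alpha_{r_0}$ are voluntary, and some $\alpha_j$ with $r_0<j<R$ has an optimal label. By Lemma 2, this case contributes at most $\beta+o(1)$.

Since $\beta$ is arbitrary, (5) follows. ∎

### 3.2 Sellers Who Want to Leave

Let $F^\zeta$ be the closed $\zeta$-neighborhood of $F$. As $F$ is compact, $\mu(F^{2\zeta}\setminus F)\to0$ when $\zeta\to0$. Let
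$$m_\zeta(t)=\epsilon\,|\{i:\|x_i-t\|\le\zeta\}|.$$
For fixed $\zeta$ and $t$ in the support of $\mu$, we have $m_\zeta(t)\to\infty$ almost surely. The number $M_\zeta(t)$ of forced participants within $\zeta$ of $t$ is binomial with this mean, so it tends to infinity in probability. Neither quantity depends on $q$.

*Proof of Lemma 2.* Let $G$ be the set of sellers in $F^\zeta$ with label $y$. Let $H(t)$ be the sum of $s_i(t,S)$ over the voluntary participants in $G$. By (4),
$$-\delta_N\le\sum_{i\in G}(q_i-\epsilon)\pi_i=\int\mathbb EH(t)\,d\mu(t). \tag{6}$$

Let $\mathcal E$ be the event in the lemma. For $t\in F$, formula (1) gives
$$H(t)\le-\gamma\Delta_j\mathbf 1[\mathcal E,\ M_\zeta(t)\ge r]+\sum_k(k-1)\Delta_k\mathbf 1[k>|S|\text{ or }\alpha_k\text{ has a label worse than }y].$$
By the hypothesis and (2), the expectation of the last sum integrates to $o(1)$ over $F$.

For $t\in F^{2\zeta}\setminus F$, we have $H(t)\le\sum_kw_k=1$. For $t\notin F^{2\zeta}$, every participant in $G$ has rank above $M_\zeta(t)$, so $H(t)\le\sum_{k>M_\zeta(t)}w_k$. These points contribute $o(1)$ by dominated convergence.

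Thus $\gamma\Delta_j\langle\mathcal E\rangle\le\mu(F^{2\zeta}\setminus F)+o(1)$. Let $\zeta\to0$. ∎

### 3.3 Sellers Who Want to Enter

Entry is harder. A test point charges all participants together at most $1$. But each absent seller is evaluated as if she alone entered, so one test point in a sparsely populated ball can deter many of them at once. We must select a family of entrants for which this does not happen.

Write $B(t,s)$ and $\bar B(t,s)$ for open and closed balls. Let $\Lambda$ be a finite measure on $\mathbb R^d$. Call $t$ *$A$-exposed* for $\Lambda$ if there are $s>0$ and an open ball $B$ of radius $D\in\{1,\frac12,\frac14,\dots\}$ with
$$\Lambda(\bar B(t,s))\ge1,\qquad \operatorname{dist}(t,B)\le s,\qquad D^d\ge As^d(1+\Lambda(B))^{3/2}.$$
Informally, $t$ has mass close by, but lies next to a ball that is much emptier.

**Lemma 5.** *For every $\Lambda$ and $A\ge1$, the $A$-exposed points of $F$ lie in a Borel set of volume at most $CA^{-1/(d+1)}$, where $C$ depends only on $d$ and $F$.*

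The proof is in Appendix C.

*Proof of Lemma 3.* Fix $u,\zeta\in(0,1)$ and $A\ge1$. For large $N$, define
$$\Lambda(B)=\sum_{i:\,x_i\in B}q_i,\qquad \rho(t)=\max\big\{10h,\ \min\{s:\Lambda(\bar B(t,s))\ge u\}\big\}.$$
The function $\rho$ is 1-Lipschitz. Obtain $O'$ from $O$ by removing the points with $\rho(t)>\zeta$ and the set given by Lemma 5 for $\Lambda/u$. Since $\mu$ has a density and $m_\zeta\to\infty$,
$$\mu(O\setminus O')\le\omega(A)+o(1),$$
where $\omega$ depends only on $\mu$ and $F$, and $\omega(A)\to0$ as $A\to\infty$.

**Choosing the entrants.** Take a maximal family of points $t_k\in O'$ such that the balls $B(t_k,\rho_k/5)$ are disjoint, where $\rho_k=\rho(t_k)$. The family is finite because $\rho\ge10h$. For each $k$, choose a seller $i_k$ with label $y^*$ and $q_{i_k}\le1/2$, whose feature $z_k$ lies within $h\le\rho_k/10$ of $t_k$. Then
$$\|z_k-z_l\|\ge(\rho_k+\rho_l)/10\qquad(k\ne l). \tag{7}$$
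In particular these sellers are distinct, and (4) gives
$$\sum_k\pi_{i_k}\le2\delta_N. \tag{8}$$

**Their gains.** For $t\in F$, every term of (1) is nonnegative for every $i_k$. If $t\in O'$, maximality gives a $k$ with $\|t-t_k\|<(\rho(t)+\rho_k)/5$. The Lipschitz property then gives $\rho_k\le\frac32\rho(t)$, and hence $\|t-z_k\|<\rho(t)$.

The neighbor $\alpha_j$ is at distance less than $\rho(t)$ with probability at most $u$. Indeed, this is impossible if $\rho(t)=10h$, because $j>R$. Otherwise $\Lambda(B(t,\rho(t)))\le u$.

If $\alpha_j$ is at distance at least $\rho(t)$, then in $S\cup\{i_k\}$ it comes after $i_k$ and has rank $j$ or $j+1$. If its label is also suboptimal, then
$$s_{i_k}(t,S\cup\{i_k\})\ge\gamma':=\gamma\min\{\Delta_j,\Delta_{j+1}\}>0.$$
Let $Q$ be the quantity in the lemma. The test points in $F$ thus contribute at least $\gamma'(Q-u-\omega(A)-o(1))$ to the left side of (8).

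**Their losses.** For any $t\in\mathbb R^d$, put $\lambda_k(t)=\Lambda(B(t,\|t-z_k\|))$. We claim that
$$|\{k:\lambda_k(t)\le\ell\}|\le C_1\ell^{3/2}\qquad(\ell\ge1), \tag{9}$$
where $C_1$ depends only on $d,F,A,u$.

Let $D_0$ be the largest $\|t-z_k\|$ among these indices. We may assume $D_0>0$. Let $D$ be the largest power of two not exceeding $\min\{1,D_0\}$. Each of these $z_k$ lies in the closure of a ball $B\subseteq B(t,D_0)$ of radius $D$. This ball satisfies $\Lambda(B)\le\ell$ and $\operatorname{dist}(t_k,B)\le\rho_k$. Since $t_k$ is not exposed,
$$\rho_k^d>\frac{D^d}{A(1+\ell/u)^{3/2}}.$$
These $z_k$ also lie in a common ball of radius $O(D)$: either $D_0<2D$, or $D=1$ and they lie in $F^1$. With (7), a comparison of volumes proves (9).

For almost every $t$ there are no distance ties. The rank of $i_k$ is then one plus a Bernoulli sum with mean $\lambda_k(t)$. By (2) and (3),
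$$\mathbb E|s_{i_k}(t,S\cup\{i_k\})|\le K\min\{1,\lambda_k(t)^{-2}\}.$$
Summing over dyadic ranges of $\lambda_k(t)$ and using (9), we obtain
$$\sum_k\mathbb E|s_{i_k}(t,S\cup\{i_k\})|\le C_2\big(1+\min_k\lambda_k(t)\big)^{-1/2}, \tag{10}$$
where $C_2$ does not depend on $\zeta$, $N$ or $q$. If $t\notin F^{2\zeta}$, then $\lambda_k(t)\ge m_\zeta(t)$ for all $k$. Hence the test points outside $F$ contribute at least $-C_2\mu(F^{2\zeta}\setminus F)-o(1)$.

Inserting both estimates in (8) yields
$$Q\le u+\omega(A)+(C_2/\gamma')\,\mu(F^{2\zeta}\setminus F)+o(1).$$
Let $\zeta\to0$ first, and then let $u\to0$ and $A\to\infty$. ∎

## 4. Equilibria of the Data-Only Game

The data-only weights are not summable. A test point in a thinly populated region can therefore have a large influence on distant sellers. For finitely supported features, we can compare the two games exactly.

**Theorem 2.** *Fix $K$, and consider all finitely supported distributions, in all dimensions.*

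1. *The composite game is consistent for all of them if and only if $\epsilon\to0$ and $N\epsilon\to\infty$.*
2. *The data-only game is consistent for all of them if and only if $\epsilon\to0$ and $\log(1/\epsilon)=o(\log N)$.*

Below the second threshold, the loss can be large.

**Theorem 3.** *For $c\in(0,1]$ and $\beta\in(0,1/2)$, there is a finitely supported two-class distribution with $\nu^*\ge1-\beta$ and the following property. If $\epsilon\le N^{-c}$, then with probability tending to one the data-only game has a strict pure equilibrium with*
$$\mathbb E\nu(S)\le\frac1{1+c}+\beta .$$

In this equilibrium, the sellers at one location stay out, and its test points are served by mislabeled sellers from a neighboring location. Correctly labeled sellers at that neighbor would be charged for entering. The same mechanism works without ties, at least for approximate equilibria.

**Theorem 4.** *For $c\in(0,1]$, there is a two-class distribution with a density on $\mathbb R$ for which the data-only game is not consistent whenever $\epsilon\le N^{-c}$.*

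Theorems 2–4 are proved in Appendices E–G.

## 5. Extensions

This section concerns features with a density and a floor as in Theorem 1.

**Reaching an Equilibrium.** Start from any pure profile. In any order, let a seller switch whenever she gains more than $\delta/N$. Each move raises the analyst's expected SV by the same amount, and this value lies in $[0,1]$. The process therefore stops at a $\delta$-equilibrium within $N/\delta$ moves. With $\delta=1/\log N$, Theorem 1 applies after at most $N\log N$ moves.

**Participation Costs.** Suppose that seller $i$ bears a cost $c_i$ when she participates. Any equilibrium of the resulting game satisfies (4) with $\delta=\sum_i|c_i|$. Theorem 1 thus applies if this sum tends to zero.

**Finite Test Sets.** Suppose that payments are computed from $N_{\rm test}$ independent labeled test points, as in [1], with $N_{\rm test}/N\to\infty$. Then all pure $\delta_N$-equilibria remain asymptotically Bayes optimal for the true distribution.

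Indeed, the proof uses equilibrium only through (6) and (8). For each pure profile and each choice of the fixed parameters, the sellers in these sums are selected without looking at the test set. The empirical sums are therefore averages of i.i.d. terms, bounded by $1$ and by the constant $C_2$ of (10), respectively. By Hoeffding's inequality and a union bound over the $2^N$ pure profiles, they differ from the population sums by $o(1)$ uniformly.

**Other Semivalues.** The sufficiency proof works for any payment of the form (1) with $\Delta_j\ge0$, $\Delta_j>0$ for $j>K$, and $w_r=O(r^{-b})$ for some $b>1$. Replace the exponent $3/2$ by any number in $(1,b)$. Lemma 5 holds with the same proof, a Chernoff bound replaces (3), and (10) holds with another negative exponent.

By the argument of Appendix A, a semivalue with mixing measure $\tau$ on $[0,1]$ has
$$w_r=\frac1K\int\mathbb P(\mathrm{Bin}(r-1,p)<K)\,d\tau(p).$$
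The result therefore covers Data Banzhaf [6], and the Beta Shapley values [7] whose mixing density vanishes at $p=0$.

## 6. Discussion

**Who Receives the Revenue.** Statement (5) and $\sum_rw_r=1$ give $\mathbb E\Phi(S)\to\nu^*$. In every equilibrium covered by Theorem 1, the analyst thus receives almost all of the revenue. Payments with vanishing expected net total suffice to clean the data.

**The Role of the Floor.** The floor serves only to exclude bad equilibria. In the composite game $w_r=1/(2K)$ for $r\le K$, so
$$\nu^*-\nu(S)\le2(\nu^*-\Phi(S)).$$
The previous paragraph shows that $\max_S\Phi(S)\to\nu^*$ for features with a density. Hence, even for $\epsilon=0$, the equilibrium that the analyst likes best is asymptotically Bayes optimal.

**Limitations.** The results are asymptotic, with $d$ and $K$ fixed, and give no rate. Payments use test labels, so Theorem 1 concerns incentives and does not improve sample complexity. Sellers cannot alter their data. For the data-only game with a density, we leave open both the case $\epsilon=N^{-o(1)}$ and the quality of exact equilibria.

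## 7. Related Work

The two games and their SV recursions are due to Jia et al. [1]. Later work extends exact computation to weighted rules [8, 9]. Removing points of low value is a standard experiment [10], and Yang et al. [11] study empirically whether zero is the right threshold for the $K$NN SV. Tamine et al. [12] and Liu et al. [13] derive large-sample limits of the SV for smooth utilities. In these works, the set being valued does not respond strategically to the values.

The participation game and its potential come from [4, 5]. Constant bounds on the price of anarchy of Shapley payments are known for monotone submodular utilities [14] and for facility location [15]. They do not apply to the $K$NN utility, whereas Theorem 1 gives a price of anarchy tending to one. In data markets, Fan et al. [16] show that Shapley payments invite false cost reports, and Chaintreau et al. [17] study equilibrium data production under Shapley revenue sharing. We know of no earlier result on the Bayes consistency of equilibria under such payments.

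In statistics, $K$NN becomes consistent when $K\to\infty$ and $K/N\to0$ [18]. In Theorem 1, the expected number $N\epsilon$ of forced participants takes the place of $K$. Editing and prototype methods improve 1NN, or make it consistent, by selecting or relabeling points centrally [19, 20, 21]. Here no label is changed, and the guarantee covers every local optimum of the potential.

## 8. Conclusion

The composite game was introduced to give the analyst a share of the revenue. It also changes the sellers' incentives. With a vanishing floor, all of its equilibria yield an asymptotically Bayes-optimal classifier, in regimes where the data-only game can reward wrong labels. Convergence rates and sellers who own several points are natural next questions.

## Appendix A. Proof of Lemma 1

Following Owen [22], give the players independent uniform arrival times in $[0,1]$. Let $f_S(p)$ be the expected utility of the sellers in $S$ who arrive by time $p$. Then
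$$f_S(p)=\int\sum_ra_r\,\frac pK\,\mathbb P(\mathrm{Bin}(r-1,p)<K)\,d\mu .$$
A seller $i$ arriving at time $p$ has expected marginal utility $(f_S(p)-f_{S\setminus\{i\}}(p))/p$. In the composite game this is multiplied by $p$, the probability that the analyst has arrived.

So $s_i(S)$ is the increment of $\int_0^1f_S(p)\,dp/p$ in the data-only game, and of $\int_0^1f_S(p)\,dp$ in the composite game. The latter integral is also the analyst's expected marginal utility.

For $0\le l<r$, the integrals of $\mathbb P(\mathrm{Bin}(r-1,p)=l)$ against $dp$ and $p\,dp$ are $1/r$ and $(l+1)/(r(r+1))$. Summing over $l<\min\{K,r\}$ gives the stated weights. Finally, deleting $\alpha_r$ lowers $\sum_jw_ja_j$ by $w_ra_r-\sum_{j>r}\Delta_ja_j$, which equals (1). ∎

## Appendix B. Proof of Lemma 4

Take $t$ with no distance ties. If fewer than $\lfloor u/\epsilon\rfloor$ sellers have suboptimal labels, a union bound suffices. Otherwise let $J$ consist of the nearest $\lfloor u/\epsilon\rfloor$ of them, and let $B$ be the smallest closed ball about $t$ containing them. Let $\mathcal E$ be the event that $B$ contains fewer than $r_0$ participants.

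Some member of $J$ is forced with probability at most $u$. If none is, the event in the lemma implies $\mathcal E$. It remains to bound $\mathbb P(\mathcal E)$.

Take an outcome $S\in\mathcal E$ of positive probability, and add $k$ absent members of $J$. There are at least $\binom{|J|-r_0}k$ choices. Each multiplies the probability of the outcome by $\prod q_i/(1-q_i)\ge\epsilon^k$.

The new set has fewer than $k+r_0$ members in $B$, and at least $k$ of them have suboptimal labels. It therefore has a suboptimal label at some rank in $[k,k+r_0]$, and it arises from at most $2^{k+r_0}$ sets $S$. Hence
$$\binom{|J|-r_0}k\epsilon^k\,\mathbb P(\mathcal E)\le2^{k+r_0}\sum_{j=k}^{k+r_0}\mathbb P(\alpha_j\text{ has a suboptimal label}).$$
The coefficient on the left tends to $u^k/k!$ as $\epsilon\to0$. ∎

## Appendix C. Proof of Lemma 5

We use two facts. First, by Fubini's theorem, every finite measure $\Lambda'$ satisfies
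$$\operatorname{vol}\{t:\Lambda'(\bar B(t,s))\ge1\}\le v_ds^d\Lambda'(\mathbb R^d). \tag{11}$$
Second, the volume $\psi(s)$ of the open $s$-neighborhood of a bounded set $Z$ satisfies Kneser's inequality [23]:
$$\psi(\theta s)\le\theta^d\psi(s)\qquad(\theta\ge1). \tag{12}$$
For finite $Z$, this follows by shrinking each Voronoi cell toward its site by the factor $1/\theta$. The general case follows by exhausting a countable dense subset of $Z$.

We may assume $A\ge3\cdot4^{d+1}$, since smaller $A$ can be absorbed into $C$. For $r\in\{1,2,4,\dots\}$ and dyadic $D\le1$, define $\kappa=\kappa_r$ and $s$ by
$$\kappa^{d+1}=\frac3{A\sqrt r},\qquad rs^d=\kappa^{d+1}D^d.$$
Then $\kappa\le1/4$ and $s\le\kappa D$.

Let $X_{r,D}$ be the set of $t\in F$ with $\Lambda(\bar B(t,s))\ge1$ for which some center $c$ satisfies $\|t-c\|\le D+s$ and $\Lambda(B(c,D))\le r$. Every exposed point of $F$ lies in one of these sets: take for $r$ the smallest power of two that is at least $1+\Lambda(B)$. Let $Z$ be the set of all centers that occur for $X_{r,D}$, and let $\psi=\psi_{r,D}$ be its neighborhood volume.

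**Step 1: $\operatorname{vol}(X_{r,D})\le C\kappa\psi(D)$.** By (12), the points of $X_{r,D}$ at distance at least $(1-2\kappa)D$ from $Z$ lie in a set of volume
$$\psi((1+2\kappa)D)-\psi((1-2\kappa)D)\le\big[(1+2\kappa)^d-(1-2\kappa)^d\big]\psi(D).$$
For the remaining points, take a maximal $\kappa D$-separated subset $Z'\subseteq Z$. It has at most $\psi(D)/(v_d(\kappa D/2)^d)$ elements. Each remaining $t$ satisfies $\bar B(t,s)\subseteq B(c',D)$ for some $c'\in Z'$. Apply (11) to the restriction of $\Lambda$ to the union of these balls. The remaining points lie in a set of volume at most $v_ds^dr|Z'|\le2^d\kappa\psi(D)$.

**Step 2: $\sum_D\psi_{r,D}(D)\le C\log_2(8r)$.** Let $\sigma(x)=\min\{s':\Lambda(\bar B(x,s'))\ge1\}$. For $c\in Z$, every $x\in B(c,D/2)$ lies in $F^2$ and satisfies
$$\sigma(x)\le D/2+D+2s\le2D.$$
Apply (11) to the restriction of $\Lambda$ to $B(c,D)$. The points of $B(c,D/2)$ with $\sigma(x)\le D/(4r)$ have volume at most $rv_d(D/4r)^d$, which is at most half the volume of that ball.

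Now take a maximal $D$-separated subset of $Z$. The balls of radius $D/2$ about its points are disjoint, and those of radius $2D$ cover the $D$-neighborhood of $Z$. Therefore
$$\psi_{r,D}(D)\le2\cdot4^d\operatorname{vol}\{x\in F^2:D/(4r)<\sigma(x)\le2D\}.$$
Each $x$ is counted for at most $\log_2(8r)$ dyadic values of $D$, which proves the step.

The total volume is at most $C\sum_r\kappa_r\log_2(8r)$. Since $r$ runs over powers of two, this is $O(A^{-1/(d+1)})$. ∎

## Appendix D. Necessity of the Conditions on the Floor

Both examples apply to either game.

**The floor must vanish.** Take any $\mu$, and let two labels have probabilities $2/3$ and $1/3$ everywhere. The seller nearest to $t$ has the minority label with probability $1/3$, and she participates with probability at least $\epsilon$. However the profile is chosen, $\nu^*-\mathbb E\nu(S)$ has mean at least $\epsilon/(9K)$ over the data. As this gap is bounded, consistency requires $\epsilon\to0$.

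**The product $N\epsilon$ must diverge.** Suppose that $N\epsilon\le\Gamma$ along a subsequence, and let $b=1/(100(1+\Gamma))$. On a line, put mass $b$ at each of $\pm1$, mass $2b$ at each of $\pm2$, and mass $1/2-3b$ at each of $\pm8$. The label is $\mathbf 1[t>0]$ at $\pm2$ and $\pm8$, and the opposite at $\pm1$. Thus $\nu^*=1$. To obtain a density, spread each atom over a sufficiently small ball.

Let $q_i=1$ at the outer locations $\pm8$, and $q_i=\epsilon$ at the four inner ones. With probability tending to one, this is an equilibrium.

Consider a seller at $-8$, and let $n$ count the participants who are inner or at $-8$. By (1), test points at $-8$ pay her at least $w_n$. Those at $-1$ and $-2$ charge her at most $w_n$, and the others pay a nonnegative amount. Her total is positive. The case of $+8$ is symmetric.

Consider an inner seller, with label $1$ by symmetry. With probability at least $0.9$, no other inner seller participates. She is then nearest to all inner test points, and is followed by the outer cluster on the test point's side. She earns $bw_1$ from $-1$ and loses $2bw_1$ from $-2$, up to a total error $o(1)$. In the other case she earns at most $6bw_1+o(1)$. Hence $\pi_i\le-0.3\,bw_1+o(1)<0$.

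In this equilibrium, the test points at $\pm1$ are misclassified with probability at least $0.9$. ∎

## Appendix E. Proof of Theorem 2

Necessity follows from Appendix D and from Theorem 3, applied along a subsequence. For sufficiency, we may assume that every feature–label pair of positive probability is owned by at least $c_0N$ sellers, for a constant $c_0>0$.

Fix an atom $x$ of mass $\mu_x$. Sums over $i$ below range over the sellers at $x$. Put
$$b_i=\eta_{y_i}(x),\qquad\lambda=\sum_iq_i,\qquad\bar b=\frac1\lambda\sum_iq_ib_i,\qquad\bar w(n)=\frac{w_1+\dots+w_n}n.$$
In $S\cup\{i\}$, let $n$ be the number of participants at $x$, and let $b'$ be the mean of $b_l$ over those other than $i$ (zero if there are none). Let $n'$ be the smallest number of participants at another atom, with $n'=N$ if there is no other atom.

For the test point $x$, the rank of $i$ is uniform on $\{1,\dots,n\}$. The terms $j\le n$ of (1) average to $(b_i-b')(\bar w(n)-w_n)$, and the others total at most $w_n$ in absolute value. Any other test point ranks $i$ in a tie group of size at least $n$, behind at least $n'$ participants. Therefore
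$$s_i(S\cup\{i\})=\bar w(n)\big[\mu_x(b_i-b')+O(\theta)\big],\qquad\theta=\frac{nw_n+w_{n'+1}+\dots+w_{n'+n}}{w_1+\dots+w_n}\le2.$$

By Chebyshev's inequality, uniformly in $q$ and $i$, we have $n/\lambda\to1$ and $b'-\bar b\to0$ in probability. Also $n,n'\ge c_0\epsilon N/2$ with probability tending to one. On that event $\theta\to0$. In the composite game this follows from (2). In the data-only game it follows from
$$\theta\le\frac{1+\log(1+n/n')}{\log(n/K)}=O\Big(\frac{\log(1/\epsilon)}{\log(\epsilon N)}\Big).$$

Let $k=\lceil\lambda\rceil$. The ratio $\bar w(n)/\bar w(k)$ lies between $1$ and $k/n$, and $\mathbb E(k/n)^2$ is bounded by (3). We may thus take expectations:
$$\pi_i=\bar w(k)\big[\mu_x(b_i-\bar b)+o(1)\big],\qquad\text{where }\bar w(k)\ge w_1/N.$$
Now (4) and $\epsilon\to0$ give
$$\sum_i(1-q_i)(b_i-\bar b)^+=o(N),\qquad\sum_iq_i(b_i-\bar b)^-=o(N).$$
By the definition of $\bar b$, the second sum equals $\sum_iq_i(b_i-\bar b)^+$. Hence $\sum_i(b_i-\bar b)^+=o(N)$. At least $c_0N$ sellers have $b_i=\eta_*(x)$, so $\bar b=\eta_*(x)-o(1)$. The expected utility at $x$ is $\bar b+o(1)$, which completes the proof. ∎

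## Appendix F. Proof of Theorem 3

Let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^{M+1}$. The atoms are $u=\frac34e_0$, $v=\frac54e_0$, and the *outer* atoms $e_1,\dots,e_M$. In order of distance:

- $u$ sees $u$, then $v$, then the outer atoms;
- $v$ sees $v$, then $u$, then the outer atoms;
- $e_k$ sees $e_k$, then $u$, then the other outer atoms, then $v$.

Choose positive masses with $\mu_u+\mu_v+\mu_e=1$ and
$$\frac c{1+c}-\frac\beta2<\mu_v<c\mu_u.$$
The outer atoms share $\mu_e$ equally, and $M>1+2/(\beta\mu_v)$. The label is $1$ at $u$ and $0$ at the outer atoms. At $v$ it is $1$ with probability $\beta$. Thus $\nu^*=1-\beta\mu_v$.

Let $q_i=1$ for outer sellers and for sellers at $v$ with label $1$. Let $q_i=\epsilon$ otherwise. We may assume that each type of seller has $1+o(1)$ times its expected count. Let $N_u$, $N_0$, $N_1$ count the sellers at $u$, at $v$ with label $0$, and at $v$ with label $1$.

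Let $P_u$ and $P_0$ count the participants of the first two types, excluding the seller under consideration. Both have mean at most $N^{1-c}$, so both are at most $N^{1-c}\log N$ with probability tending to one. We apply (1) to each type.

**(1) Outer sellers.** Their label is optimal at every test point except $u$, and those test points pay a positive amount. At $u$, no label $1$ comes after them, so they are not charged. Hence $\pi_i>0$.

**(2) Label $1$ at $v$.** The test point $u$ pays at least $w_{P_u+P_0+N_1}$, whose mean is $(1-o(1))/N_1$. At $v$, the expected charge due to label $0$ at $v$ is $O(\epsilon\log N/N)$, and the charge due to outer sellers is at most $1/N_1$. Outer test points charge $O(P_0/N^2)$. Hence
$$\pi_i\ge(\mu_u-\mu_v-o(1))/N_1>0.$$

**(3) Label $0$ at $v$.** The test point $v$ pays at most $(1+\log N)/N_1$, and outer test points pay $O(1/N)$. At $u$ all terms are nonpositive. With $n=N_1+P_0+1$, the terms within $v$ average to
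$$-\frac{N_1}{n-1}\cdot\frac1n\sum_{r=1}^n(w_{P_u+r}-w_{P_u+n}).$$
With probability tending to one, this is at most $-(c-o(1))\log N/N_1$. Hence
$$\pi_i\le(\mu_v-c\mu_u+o(1))\log N/N_1<0.$$

**(4) Sellers at $u$.** The test point $u$ pays at most $\frac{P_0}{N_1(P_u+1)}+\frac1{N_1}$. By independence and (3), $\mathbb E[P_0/(P_u+1)]\le N_0/(N_u-1)\le1$ for large $N$. The test point $v$ pays at most $1/N_1$. At $e_k$ all terms are nonpositive, and the other outer atoms cause an expected charge of $(M-1-o(1))/(\mu_eN)$. Hence
$$N\pi_i\le\frac2{\beta\mu_v}-(M-1)+o(1)<0.$$

The profile is therefore a strict equilibrium. Its utility tends to $1-(1-\beta)\mu_v<\frac1{1+c}+\beta$. ∎

## Appendix G. Proof of Theorem 4

Let $a=c/7$ and $\beta=a/700$. Let $T,U,V,W,Z$ be the unit intervals with left endpoints $-90,-10,0,30,40$. They carry uniform masses $2m,\ m/10,\ \beta m,\ m,\ 2m$, where $m$ normalizes the total. The label is $0$ on $T\cup Z$ and $1$ on $U\cup W$. On $V=[0,1]$ it is $0$ with probability $2/3$. Test points in the five intervals see them in the respective orders
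$$TUVWZ,\quad UVWZT,\quad VUWZT,\quad WZVUT,\quad ZWVUT.$$

Let $G$ be the set of sellers in $V$ with label $0$. Put $q_i=1$ on $T\cup W\cup Z$, $q_i=N^{-3a}$ on $U$, and $q_i=\epsilon$ on $G$. A seller at $x\in V$ with label $1$ uses $q(x)=N^{-a(2-x)}$.

Let $N_1=\beta mN/3$. By Chernoff bounds, we may assume that each of the five intervals has $1+o(1)$ times its expected number of sellers. We may also assume that every subinterval of $V$ of length $\ell\ge N^{a-1}$ contains between $\ell N_1/2$ and $2\ell N_1$ sellers with label $1$. Except with probability $o(N^{-2})$, there are then $\Theta(N^{1-3a})$ participants in $U$ and $O(N^{1-a})$ in $V$.

**(1) Sellers in $G$ want to stay out.** Let $i\in G$ lie at $x$, and put $n=N_1q(x)$. Let $r$ denote her rank, and let $g_i=\int_V\mathbb Ew_r\,d\mu$.

Suppose that $t\in V$ is at distance $z\ge N^{a-1}$ from $x$. The interval of length $\ell=\min\{z,1/\log N\}$ next to $x$, on the side of $t$, contains at least $n\ell/(2e)$ participants in expectation. By (3), for large $N$,
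$$g_i\le\beta m\Big(2N^{a-1}+\frac{6e\log N}n\Big)\le\frac{17\beta m\log N}n. \tag{13}$$
This bounds her payment from $V$. It also gives $\epsilon\sum_{i\in G}g_i=O(N^{2a-c}\log N)=o(1)$.

A test point in $U$ ranks $V$ from left to right. Let $P_0$ count the other participants in $G$. Since $\Delta_j$ decreases for $j>K$, this test point charges her at least $1/(r+K+P_0)-O(1/N)$. Cutting $[0,x]$ into pieces of length $1/(a\log N)$, starting from $x$, gives
$$\mathbb E(r+K+P_0)\le\frac{2n}{a\log N}\sum_{k\ge0}e^{-k}+O(N^{1-3a})\le\frac{4n}{a\log N}.$$
The test points in $T\cup W\cup Z$ contribute $O(1/N)$. By Jensen's inequality and (13),
$$\pi_i\le\frac{m\log N}n\Big(17\beta-\frac a{40}\Big)+O(1/N)<0.$$

**(2) Sellers in $T\cup W\cup Z$ want to stay in.** A seller in $T\cup Z$ earns $\Omega(1/N)$ from her own interval. She can be charged only by $W$, on account of the participants in $U\cup V$, and this charge is $o(1/N)$.

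A seller in $W$ earns $(1-o(1))/N$ from $W$. Each of $T$ and $Z$ charges her
$$2m\Big(\frac1{3mN}-\frac1{5mN}\Big)+o(1/N)=\frac{4/15+o(1)}N.$$
The interval $V$ charges at most $(\beta+o(1))/N$, and $U$ charges nothing. So $\pi_i>0$ in both cases.

**(3) Sellers with label $1$ in $U\cup V$ can gain only $o(1)$ in total.** Up to $o(1/N)$, the intervals $T$ and $Z$ each charge such a seller $4/(15N)$. The intervals $W$, $U$ and $V$ pay her at most $1/(3N)$, $1/(10N)$ and $\beta/(5N)$. Here the payment from $U$ due to participants in $G$ is $\epsilon N\cdot O(N^{6a-2})=o(1/N)$. Hence $\pi_i<0$.

For these sellers, the negative terms of (1) total $O(1/N)$ each, apart from the terms with $t\in V$ and $\alpha_j\in G$. Since $(j-1)\Delta_j\le w_j$, summing over these sellers gives
$$\sum_iq_i\pi_i^-\le O(N^{-a})+\epsilon\sum_{l\in G}g_l=o(1).$$

The profile is thus a $\delta_N$-equilibrium for a sequence $\delta_N\to0$. The $K$ nearest participants of any $t\in V$ lie in $U\cup V\cup W$, and only those in $G$ have the Bayes label at $t$. Therefore
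$$\nu^*-\mathbb E\nu(S)\ge\frac13\Big(\beta m-\epsilon\sum_{l\in G}g_l\Big)\longrightarrow\frac{\beta m}3>0. \qquad∎$$
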